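# Universal Kernels Below $p=1$

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel is $L_p$-universal if its reproducing kernel Hilbert space (RKHS) is dense in $L_p(\mathbb P)$ for every probability measure $\mathbb P$ with a finite $p$-th kernel moment. For $p\ge1$ this property does not depend on $p$, even if the kernel is unbounded. It fails for all Stein kernels and for all translation-invariant kernels with a spectral gap. We ask what happens for $0<p<1$, where the duality behind these facts is lost, and show that each of them breaks down. Every critical exponent in $[0,1]$ occurs. The standard Langevin Stein kernels are $L_p$-universal for all $p<1$. A continuous radial kernel on $\mathbb R^d$, $d\ge2$, is $L_p$-universal for $p<1$ if and only if it is not band-limited. We obtain equally explicit classifications for dilation-invariant and for planar semialgebraic spectra, including unbounded kernels of fractional Brownian type. The proofs replace duality with a sum-of-squares criterion, which we verify by a Kakeya-type construction.

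## 1 INTRODUCTION

The richness of an RKHS is usually expressed as universality, that is, as density in a space of continuous or $p$-integrable functions (Steinwart, 2001; Carmeli et al., 2010). The Hahn–Banach theorem turns this into a condition on signed measures: the kernel has to be integrally strictly positive definite (i.s.p.d.). For translation-invariant kernels, the spectral measure has to have full support (Sriperumbudur et al., 2011).

Recently, Cribeiro-Ramallo et al. (2026) extended $L_p$-universality to unbounded kernels. They proved that for $p\in[1,\infty)$ it is equivalent to a single i.s.p.d. condition that does not involve $p$, and deduced that Stein kernels never satisfy it. Their definition makes sense verbatim for $0<p<1$. This range is natural for robust losses such as $|y-t|^p$ and $\log(1+(y-t)^2)$, whose risks are continuous on $L_p$. *Does the independence of $p$ persist below $1$, and if not, which kernels are universal there?* To our knowledge, this has not been asked.

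The closest results come from harmonic analysis. For $p<1$ and a non-atomic measure, $L_p$ has trivial dual (Day, 1940). Shapiro (1978) found small sets of characters that span $L_p$ of the circle. Aleksandrov (2007) gave sufficient conditions for the functions with spectrum in an open set to be dense in $L_p(\mathbb R^d)$, and constructed an open set for which the answer depends on $p$. These results concern Haar measure, whereas universality also involves singular measures, and our spectra may be Lebesgue-null. For RKHSs, the weaker notion of density in probability appears in work on Bayes risks and consistency (Steinwart et al., 2006; Christmann et al., 2016).

Our **contributions**, collected in Table 1, are as follows.

(i) We determine all possible sets of exponents for which a kernel is $L_p$-universal, and decide which characteristic kernels are $L_p$-universal.

(ii) We show that no fixed family of signed measures detects $L_p$-universality for $p<1$. We give a necessary and sufficient condition in terms of sums of squares instead.

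(iii) As our main result, we prove that larger and larger copies of one non-degenerate curve in the spectrum force $L_p$-universality for all $p<1$, both of the kernel and of its Stein kernels. This yields a complete classification for three classes of spectra.

Several ingredients have older sources. Reducing an $L_p$-error repeatedly by a fixed factor is the scheme of Aleksandrov's (1982) construction of inner functions. Random sums of wave packets over a Kakeya configuration go back to Fefferman (1971). Lemma B.1 is a functional form of the prescribed projection theorems of Davies (1952), Falconer (1986) and Csörnyei (2001); see Chang et al. (2023) for a non-linear version. Its proof uses the binary-digit form of the Perron tree (see Keich, 1999).

Section 2 fixes the notation and Section 3 states the results. All proofs are in the appendices.

**Table 1: Main results ($0<p<1$).**

| Statement | Content | Constraint |
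|---|---|---|
| Theorem 2 | $L_p$-universal $\Leftrightarrow$ $\mathcal D^p(K)$-i.s.p.d. | $\dim\mathcal N(K)<\infty$ |
| Corollary 3 | all possible sets of exponents | none |
| Theorem 5 | $L_p$-universal $\Leftrightarrow$ sums of squares are dense | none |
| Theorem 6 | expanding curves $\Rightarrow$ $L_p$-universal | spectral or Langevin Stein kernel |
| Theorem 7 | $L_p$-universal $\Leftrightarrow$ no finite cover of $\Sigma$ by slabs | three classes of spectra $\Sigma$ |

## 2 NOTATIONS

**General:** Throughout, $\mathcal X$ is a separable metric space and measures are Borel. For $q\in(0,1)$, the space $L_q(\mathbb P)$ carries the metric $\int|f-g|^q\,d\mathbb P$, and $\operatorname{dist}_q$ is the corresponding distance to a set. The non-negative elements form $L_q^+(\mathbb P)$. A *cone* is a non-empty set closed under addition and under multiplication by non-negative scalars.

We write $\mathcal C_b^+$ for the bounded continuous functions $\mathbb R\to[0,\infty)$ and $\mathcal C_{\rm per}^+$ for the $2\pi$-periodic ones. On $\mathbb R^d$, let $e_\xi(x)=e^{i\langle\xi,x\rangle}$ and $\widehat{\mathbb F}(\xi)=\int e_\xi\,d\mathbb F$. A *slab* is a set $\{\xi:|\langle v,\xi\rangle|\le1\}$ with $v\neq0$. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities.

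**Reproducing kernel Hilbert space:** Kernels $K:\mathcal X^2\to\mathbb R$ are measurable and have a separable RKHS $\mathcal H_K$. Put $w(x)=1+\sqrt{K(x,x)}$. For $p>0$, let $\mathcal P_1^p(K)$ be the set of probability measures with $\int w^p\,d\mathbb P<\infty$. The kernel is *$L_p$-universal* if $\mathcal H_K$ is dense in $L_p(\mathbb P)$ for all $\mathbb P\in\mathcal P_1^p(K)$. We set
$$U(K)=\{p\in(0,\infty):K\text{ is }L_p\text{-universal}\}.$$

Let $\mathcal P_b(K)$ be the space of finite signed measures with $\int w\,d|\mathbb F|<\infty$. On this space the mean embedding is $\mu_K(\mathbb F)=\int K(\cdot,x)\,d\mathbb F(x)$, and $\mathcal N(K)$ denotes its null space. The kernel is *$\mathscr F$-i.s.p.d.* if $\mathscr F\cap\mathcal N(K)\subseteq\{0\}$. It is *characteristic* if $\mu_K$ is injective on $\mathcal P_1^1(K)$. It is a *Stein kernel* for the probability measure $\mathbb P_0$ if $\mathbb P_0\in\mathcal N(K)$.

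For $p\in(0,1)$ and $\mathbb P\in\mathcal P_1^p(K)$, we define
$$\mathcal D^p(K)=\Big\{\sum_nc_n\delta_{x_n}:\sum_n|c_n|^pw(x_n)^p<\infty\Big\}\subseteq\mathcal P_b(K),$$
$$\mathcal Q_p(K,\mathbb P)=\text{closure in }L_{p/2}(\mathbb P)\text{ of }\Big\{\sum_{j=1}^mh_j^2:\ m\ge1,\ h_j\in\mathcal H_K\Big\}.$$
The $x_n$ may be taken distinct, since merging atoms does not increase the sum. The set $\mathcal Q_p(K,\mathbb P)$ is a closed cone.

**Spectral kernels:** A kernel on $\mathbb R^d$ is *spectral* if it has one of the forms
$$K(x,y)=\int e_\xi(x-y)\,d\Lambda(\xi),\tag{1}$$
$$K(x,y)=c+\int\big(1-e_\xi(x)\big)\big(1-e_\xi(-y)\big)\,d\Lambda(\xi)+x^\top My.\tag{2}$$
Here $\Lambda$ is a symmetric non-negative measure. It is finite in (1). In (2) it satisfies $\Lambda(\{0\})=0$ and $\int\min(1,\|\xi\|^2)\,d\Lambda<\infty$, while $c>0$ and $M$ is positive semidefinite. Form (1) covers all continuous translation-invariant kernels. Form (2) covers the shifted kernels of Modeste and Dombry (2024), which can be unbounded. The *spectrum* is $\Sigma=\operatorname{supp}\Lambda\subseteq\mathbb R^d$.

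Let $k$ be of the form (1) with $\int\|\xi\|^2d\Lambda<\infty$. Let $\mathbb P_0$ have a positive $C^1$ density $\pi_0$, and put $\mathbf s_0=\nabla\log\pi_0$. The *Langevin Stein kernel* with base kernel $k$ is
$$K(x,y)=\frac1{\pi_0(x)\pi_0(y)}\sum_{j=1}^d\partial_{x_j}\partial_{y_j}\big[\pi_0(x)k(x,y)\pi_0(y)\big].$$
Its RKHS is $\{\operatorname{div}f+\langle\mathbf s_0,f\rangle:f\in\mathcal H_k^d\}$ (Barp et al., 2024, Theorem 1).

## 3 RESULTS

We begin with what remains of the theory for $p\ge1$.

**Lemma 1** (Monotonicity and a necessary condition; see Appendix A.1). *Let $0<p<1$.*

*(i) If $K$ is $L_q$-universal for some $q\in(p,\infty)$, then it is $L_p$-universal.*

*(ii) If $K$ is $L_p$-universal, then it is $\mathcal D^p(K)$-i.s.p.d.*

### 3.1 General Kernels

For characteristic kernels the necessary condition is also sufficient.

**Theorem 2** (Kernels with a small null space; see Appendix A.2). *Let $0<p<1$ and $\dim\mathcal N(K)<\infty$; the latter holds for every characteristic kernel. Then $K$ is $L_p$-universal iff it is $\mathcal D^p(K)$-i.s.p.d. In particular, a characteristic Stein kernel for $\mathbb P_0$ is $L_p$-universal iff $\mathbb P_0\notin\mathcal D^p(K)$.*

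**Corollary 3** (All sets of exponents; see Appendix A.3). *The set $U(K)$ is one of*
$$\emptyset,\qquad(0,p_*)\ \text{ with }0<p_*\le1,\qquad(0,p_*]\ \text{ with }0<p_*<1,\qquad(0,\infty).$$
*Each of these sets occurs for a bounded smooth characteristic kernel on $\mathbb R$.*

For arbitrary kernels, no i.s.p.d. condition can do the job.

**Proposition 4** (No dual test; see Appendix A.4). *Let $0<p<1$. There is a compact space $\mathcal X$ with a continuous kernel $K$ that is $\mathcal D^p(K)$-i.s.p.d. but not $L_p$-universal. Moreover, there is no family $\mathscr F$ of finite signed measures such that the $L_p$-universal continuous kernels on $\mathcal X$ are exactly the $\mathscr F$-i.s.p.d. ones.*

Our substitute for duality says that it suffices to control the size of RKHS functions, with no control of their signs.

**Theorem 5** (Sum-of-squares criterion; see Appendix A.5). *Let $0<p<1$ and $\mathbb P\in\mathcal P_1^p(K)$. Then $\mathcal H_K$ is dense in $L_p(\mathbb P)$ iff $\mathcal Q_p(K,\mathbb P)=L_{p/2}^+(\mathbb P)$.*

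### 3.2 Spectral and Stein Kernels

Let $I$ be an open interval. A smooth map $\theta:I\to\mathbb R^d$ is *non-degenerate* if $\det(\theta,\theta',\dots,\theta^{(d-1)})$ is not identically zero. A set $\Sigma\subseteq\mathbb R^d$ *contains expanding curves* if there are $C^1$ maps $\gamma_n:I\to\Sigma$ and numbers $R_n\to\infty$ such that $\gamma_n'/R_n$ converges uniformly to a non-degenerate map. The basic example is $\gamma_n=R_n\Gamma$ with $\Gamma'$ non-degenerate.

**Theorem 6** (Expanding curves imply universality; see Appendix A.6). *Let $\Sigma$ contain expanding curves. Let $K$ be a spectral kernel with spectrum $\Sigma$, or a Langevin Stein kernel whose base kernel has spectrum $\Sigma$. Then $K$ is $L_p$-universal for every $p\in(0,1)$.*

This leads to the following classification.

**Theorem 7** (Classification; see Appendix A.7). *Let $0<p<1$, and let $K$ be a spectral kernel on $\mathbb R^d$ whose spectrum $\Sigma$ satisfies one of the following:*

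*(a) $\Sigma$ is rotation-invariant and $d\ge2$;*

*(b) $\Sigma$ is semialgebraic and $t\Sigma=\Sigma$ for all $t>0$;*

*(c) $\Sigma$ is semialgebraic and $d\le2$.*

*Then the following are equivalent:*

*(i) $K$ is $L_p$-universal;*

*(ii) $K$ is $\mathcal D^p(K)$-i.s.p.d.;*

*(iii) $\Sigma$ is not covered by finitely many slabs.*

*In case (a), these conditions hold iff $\Sigma$ is unbounded.*

**Remark 8.**

(a) **Relationship to existing results:** For $p\ge1$, a spectral kernel is $L_p$-universal iff $\Sigma=\mathbb R^d$; this follows from Theorem C.1 and (A.3). Hence, in Theorem 7, $U(K)$ equals $(0,\infty)$ if $\Sigma=\mathbb R^d$, is empty if finitely many slabs cover $\Sigma$, and equals $(0,1)$ otherwise.

(b) **Stein kernels:** Take a Gaussian or inverse multiquadric base kernel and a target with $\int\|\mathbf s_0\|\,d\mathbb P_0<\infty$. Then $U(K)=(0,1)$. The negative result of Cribeiro-Ramallo et al. (2026, Remark 9(b)) therefore ends exactly at $p=1$.

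(c) **Radial kernels:** The Bessel series $\sum_{n\ge1}2^{-n}J_0(n!\,\|x-y\|)$ on $\mathbb R^2$ has a sparse union of circles as its spectrum, and $U(K)=(0,1)$. A kernel whose spectrum is a full ball has $U(K)=\emptyset$. Periodic kernels show that $d\ge2$ is needed in case (a).

(d) **An unbounded example:** Let $d\ge2$ and $\theta_t=(1,t,\dots,t^{d-1})$. The sliced energy kernel
$$K(x,y)=1+\int_0^1\big(|\langle\theta_t,x\rangle|+|\langle\theta_t,y\rangle|-|\langle\theta_t,x-y\rangle|\big)\,dt$$
has the two-dimensional spectrum $\{r\theta_t:r\in\mathbb R,\ t\in[0,1]\}$. It is not characteristic, yet $U(K)=(0,1)$ in every dimension.

(e) **Wave equation:** Apply case (b) to the light cone in $\mathbb R^{1+n}$, $n\ge2$, with a kernel (1) whose $\Lambda$ has all moments. It follows that the bounded smooth solutions of $u_{tt}=\Delta u$ are dense in $L_p(\mathbb P)$ for every $p<1$ and every probability measure $\mathbb P$ on space-time.

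(f) **Limitations:** We do not know whether Theorem 7 holds for all semialgebraic spectra when $d\ge3$. Our proofs give no approximation rates.

# Supplementary Materials

## A PROOFS

### A.1 Proof of Lemma 1

**Part (i).** Let $\mathbb P\in\mathcal P_1^p(K)$ and $d\nu=w^{p-q}d\mathbb P$. The measure $\nu$ is finite, and its normalization lies in $\mathcal P_1^q(K)$. Hölder's inequality for the measure $w^pd\mathbb P$, applied to $(|f|/w)^p$, gives
$$\int|f|^pd\mathbb P\le\Big(\int|f|^qd\nu\Big)^{p/q}\Big(\int w^pd\mathbb P\Big)^{1-p/q}.\tag{A.1}$$
Thus the inclusion $L_q(\nu)\to L_p(\mathbb P)$ is continuous. Its range contains the bounded functions and is therefore dense. Since $\mathcal H_K$ is dense in $L_q(\nu)$, it is dense in $L_p(\mathbb P)$.

**Part (ii).** Suppose that $0\ne\mathbb F=\sum_nc_n\delta_{x_n}\in\mathcal D^p(K)\cap\mathcal N(K)$, with distinct $x_n$. The probability measure $\mathbb P\propto\sum_n|c_n|^p\delta_{x_n}$ lies in $\mathcal P_1^p(K)$. As $|\sum_nc_nf(x_n)|^p\le\sum_n|c_n|^p|f(x_n)|^p$, integration against $\mathbb F$ is a non-zero continuous functional on $L_p(\mathbb P)$. It vanishes on $\mathcal H_K$, so $\mathcal H_K$ is not dense. ∎

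### A.2 Proof of Theorem 2

If $K$ is characteristic, the Jordan decomposition shows that $\mathcal N(K)$ contains no non-zero measure of total mass $0$. Hence $\dim\mathcal N(K)\le1$, and $\mathcal N(K)=\mathbb R\mathbb P_0$ for a characteristic Stein kernel.

By Lemma 1(ii), only one implication remains. Suppose that $\mathcal H_K$ is not dense in $L_p(\mathbb P)$ for some $\mathbb P\in\mathcal P_1^p(K)$, and let $d\nu=w^{p-1}d\mathbb P$. If $g\in L_\infty(\nu)$ annihilates $\mathcal H_K$, then $g\nu\in\mathcal N(K)$. The annihilator is thus finite-dimensional, so $\mathcal H_K+E$ is dense in $L_1(\nu)$ for some finite-dimensional space $E$. By (A.1) with $q=1$, it is also dense in $L_p(\mathbb P)$.

Finite-dimensional subspaces of a Hausdorff topological vector space are closed and carry the Euclidean topology. Therefore $L_p(\mathbb P)/\overline{\mathcal H_K}\cong\mathbb R^k$ with $k\ge1$. This gives a linear functional $\ell\ne0$ that vanishes on $\mathcal H_K$ and satisfies $|\ell(f)|^p\le C\int|f|^pd\mathbb P$.

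We identify $\ell$ as in Day (1940). Let $x_n$ be the atoms of $\mathbb P$, and put $c_n=\ell(1_{\{x_n\}})$ and $\mathbb F=\sum_nc_n\delta_{x_n}$. Then $|c_n|^p\le C\,\mathbb P(\{x_n\})$. Hence $\mathbb F\in\mathcal D^p(K)$, and $f\mapsto\int f\,d\mathbb F$ is continuous on $L_p(\mathbb P)$.

A set $A$ without atoms splits into $m$ parts of equal probability, so $|\ell(1_A)|\le m(C/m)^{1/p}\to0$. Consequently $\ell(f)=\int f\,d\mathbb F$ for simple $f$, and by continuity for all $f$. Thus $0\neq\mathbb F\in\mathcal D^p(K)\cap\mathcal N(K)$. ∎

### A.3 Proof of Corollary 3

Lemma 1(i) and Theorem C.1 leave only the listed possibilities. The Gaussian kernel $k$ has $\mathcal N(k)=\{0\}$ and realizes $(0,\infty)$.

For a probability measure $\mathbb P_0$, let $K$ be the kernel with feature map $x\mapsto k(\cdot,x)-\mu_k(\mathbb P_0)$. It is a bounded smooth characteristic Stein kernel for $\mathbb P_0$. If $\mathbb P_0=\sum_{n\ge2}a_n\delta_n$, Theorems 2 and C.1 give
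$$U(K)=\Big\{p\in(0,1):\sum_na_n^p=\infty\Big\}.$$
The choices $a_n\propto2^{-n}$, $a_n\propto(n\log^2n)^{-1/p_*}$ and $a_n\propto n^{-1/p_*}$ yield $\emptyset$, $(0,p_*)$ and $(0,p_*]$, respectively. ∎

### A.4 Proof of Proposition 4

Let $\mathcal X=\{(z,a)\in\mathbb C^2:|z|=1,\ a\in\{1,i\}\}$ and
$$K\big((z,a),(z',a')\big)=\operatorname{Re}\big(a\overline{a'}e^{z\overline{z'}}\big).$$
The features of $K$ are the real and imaginary parts of $az^n/\sqrt{n!}$. Hence every $h\in\mathcal H_K$ equals $\operatorname{Re}(af(z))$ for an entire function $f$, and all polynomials $f$ occur.

Let $\mathbb F\in\mathcal N(K)$ have restrictions $\mathbb F_1,\mathbb F_i$ to the two circles. Then $\sigma=\mathbb F_1+i\mathbb F_i$ annihilates all polynomials, and dominated convergence gives
$$\sigma(\{z_0\})=\lim_{N\to\infty}\frac1N\sum_{n=0}^{N-1}\int(z/z_0)^nd\sigma(z)=0.$$
So $\mathbb F$ has no atoms, and $K$ is $\mathcal D^p(K)$-i.s.p.d.

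Let $\mathbb P$ be uniform on $\mathcal X$, let $m$ be uniform on the circle, and put $u(z,a)=\operatorname{Re}(a\bar z)$. For $h$ as above,
$$2\int|u-h|^pd\mathbb P\overset{(a)}\ge\int|\bar z-f|^pdm=\int|1-zf|^pdm\overset{(b)}\ge1,$$
where (a) uses $|\zeta|^p\le|\operatorname{Re}\zeta|^p+|\operatorname{Im}\zeta|^p$ and (b) holds by subharmonicity. Thus $K$ is not $L_p$-universal.

Suppose that a family $\mathscr F$ as in the statement exists. It then contains a non-zero $\mathbb F\in\mathcal N(K)$, which has no atoms. Let $k$ be the Gaussian kernel on $\mathcal X$, and let $K'$ be the kernel of the closed subspace $\mu_k(\mathbb F)^\perp\subseteq\mathcal H_k$. Then $K'$ is continuous and $\mathcal N(K')=\mathbb R\mathbb F$. By Theorem 2, $K'$ is $L_p$-universal, although it is not $\mathscr F$-i.s.p.d. This is a contradiction. ∎

### A.5 Proof of Theorem 5

**($\Rightarrow$)** For real or complex $f,h$, the Cauchy–Schwarz inequality gives
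$$\int\big||h|^2-|f|^2\big|^{p/2}d\mathbb P\le\Big(\int|h-f|^pd\mathbb P\Big)^{1/2}\Big(\int(|h|+|f|)^pd\mathbb P\Big)^{1/2}.\tag{A.2}$$
Given $v\in L_{p/2}^+(\mathbb P)$, apply this with $f=\sqrt v$ and $h\to f$.

**($\Leftarrow$)** Let $Z$ be standard normal. There is a constant $C$ such that
$$|1+t|^p\le1+pt-\tfrac12p(1-p)t^2+C|t|^3\qquad(t\in\mathbb R).$$
Indeed, Taylor's theorem covers $|t|\le1/2$, and the cubic term dominates elsewhere if $C$ is large. Hence we can fix a small $\sigma>0$ with $\kappa:=\mathbb E|1+\sigma Z|^p<1$.

Let $r\in L_p(\mathbb P)$ and $h_1,\dots,h_m\in\mathcal H_K$. Put $v=\sum_jh_j^2$ and $G=\sum_jZ_jh_j$, with independent standard normal $Z_j$. At each point of $\mathcal X$,
$$\mathbb E|r+G|^p\overset{(a)}=\mathbb E|r+\sqrt v\,Z|^p\overset{(b)}\le\kappa|r|^p+\big|\sqrt v-\sigma|r|\big|^p\,\mathbb E|Z|^p\overset{(c)}\le\kappa|r|^p+|v-\sigma^2r^2|^{p/2}.$$
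Here (a) holds because $G$ is centered normal with variance $v$. Step (b) uses the subadditivity of $|\cdot|^p$ and the symmetry of $Z$. Step (c) uses $\mathbb E|Z|^p\le1$ and $|\sqrt s-\sqrt t|\le\sqrt{|s-t|}$.

By assumption, the $\mathbb P$-integral of the last term can be made arbitrarily small. Every realization of $G$ lies in $\mathcal H_K$, so Tonelli's theorem gives
$$\operatorname{dist}_p(r,\mathcal H_K)\le\kappa\int|r|^pd\mathbb P.$$
Replace $r$ by $r+h$ and take the infimum over $h\in\mathcal H_K$. This yields $\operatorname{dist}_p(r,\mathcal H_K)\le\kappa\operatorname{dist}_p(r,\mathcal H_K)$, so the distance is $0$. ∎

### A.6 Proof of Theorem 6

Fix $\mathbb P\in\mathcal P_1^p(K)$ and write $\mathcal Q=\mathcal Q_p(K,\mathbb P)$. Let $\gamma_n'/R_n\to\theta$. Shrink $I$ so that neither the determinant nor some fixed coordinate of $\theta$ has a zero on $I$. Then $\|\gamma_n(t)-\gamma_n(t')\|\to\infty$ whenever $t\ne t'$. Hence $(\gamma_n(t))_n$ is bounded for at most one $t$, and we shrink $I$ again to exclude that point.

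Fix $t\in I$ and $a>0$, and pass to a subsequence with $\|\gamma_n(t)\|\to\infty$. The points $\xi_{n,k}=\gamma_n(t+ak/R_n)\in\Sigma$ satisfy
$$\xi_{n,k}-\xi_{n,0}=\int_0^{ak}R_n^{-1}\gamma_n'(t+v/R_n)\,dv\longrightarrow ka\theta(t).$$
Lemma B.4 with $\alpha_n=a\theta(t)$ gives $g(a\langle\theta(t),\cdot\rangle)\in\mathcal Q$ for all $g\in\mathcal C_{\rm per}^+$.

Every function in $\mathcal C_b^+$ is a bounded pointwise limit of non-negative continuous periodic functions with growing periods. As $a$ was arbitrary, $g(\langle\theta(t),\cdot\rangle)\in\mathcal Q$ for all $g\in\mathcal C_b^+$ and $t\in I$. Lemma B.3 gives $\mathcal Q=L_{p/2}^+(\mathbb P)$, and Theorem 5 concludes the proof. ∎

### A.7 Proof of Theorem 7

The implication (i) $\Rightarrow$ (ii) is Lemma 1(ii).

**(ii) $\Rightarrow$ (iii).** Let $\mathbb F\in\mathcal P_b(K)$. By Fubini's theorem, $\|\mu_K(\mathbb F)\|^2$ equals
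$$\int|\widehat{\mathbb F}|^2d\Lambda\qquad\text{or}\qquad c\,\widehat{\mathbb F}(0)^2+\int|\widehat{\mathbb F}-\widehat{\mathbb F}(0)|^2d\Lambda+\Big\|\int M^{1/2}x\,d\mathbb F\Big\|^2\tag{A.3}$$
for the forms (1) and (2), respectively.

Suppose that the slabs given by $v_1,\dots,v_m$ cover $\Sigma$. Choose a smooth, even, real function $\phi(t)=\sum_{n\in\mathbb Z}c_ne^{int}$ whose zero set is $[-1/m,1/m]+2\pi\mathbb Z$. Let $\mathbb F$ be the convolution of the $m$ measures $\sum_nc_n\delta_{nv_j/m}$. The $c_n$ are real and decay faster than any power, while $w(x)=O(1+\|x\|)$. Therefore $\mathbb F\in\mathcal D^p(K)$.

The transform $\widehat{\mathbb F}(\xi)=\prod_j\phi(\langle v_j,\xi\rangle/m)$ vanishes on $\Sigma$ and near $0$. So $\mathbb F$ has zero mass and zero mean, and $\mathbb F\in\mathcal N(K)$ by (A.3). On a line through $0$ that is orthogonal to no $v_j$, each factor vanishes on a set of asymptotic density $1/(\pi m)$. Hence $\mathbb F\neq0$, and (ii) fails.

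**(iii) $\Rightarrow$ (i) in cases (a) and (b).** Let $\Phi:\mathbb R^k\to\mathbb R^d$ be a real-analytic map whose image lies in no affine hyperplane. Take a polynomial curve through preimages of $d+1$ affinely independent image points, and let $\Gamma$ be its image under $\Phi$. The coordinates of $\Gamma'$ are analytic and linearly independent, so their Wronskian is not identically zero. Thus $\Gamma'$ is non-degenerate.

In case (a), let $\Phi$ be the inverse stereographic projection into the unit sphere. Condition (iii) implies that $\Sigma$ is unbounded. An unbounded rotation-invariant set contains $R_n\Gamma$ for some $R_n\to\infty$, and Theorem 6 applies. This also proves the last assertion of the theorem.

In case (b), write $\Sigma$ as a finite union of analytic images, using Theorem C.2(i). Every affine hyperplane lies in a slab, so by (iii) one of these images lies in no affine hyperplane. Theorem 6 applies with $\gamma_n=n\Gamma$.

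**(iii) $\Rightarrow$ (i) in case (c).** If $d=1$, then $\Sigma$ contains a half-line, and Theorem 6 applies. Let $d=2$.

We claim that, after a rotation, $\Sigma$ meets $\{T<|\xi_1|<|\xi_2|/T\}$ for every $T>0$. Otherwise, every direction has an open conical neighborhood whose intersection with $\Sigma$ lies in a slab. By compactness of the circle, finitely many slabs then cover $\Sigma$, contrary to (iii).

By Theorem C.2(ii), these points can be chosen semialgebraically in $T$. By Theorem C.2(iii) and the symmetry of $\Sigma$, we may use $u=\xi_2\to+\infty$ as the parameter. We obtain a semialgebraic curve $\gamma(u)=(f(u),u)$ in $\Sigma$ with $|f(u)|\to\infty$ and $f(u)/u\to0$. The Puiseux series of $f$ thus has a leading term $c_0u^\lambda$ with $c_0\ne0$ and $0<\lambda<1$. In particular, $f'(u)\to0$ and $f''(u)\sim c_0\lambda(\lambda-1)u^{\lambda-2}$.

Put $\eta_n=n^{1-3\lambda/4}$ and $\tau_n=1/(\eta_nf''(n))=O(n^{1-\lambda/4})$. For fixed $b,s\in\mathbb R$, let
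$$t_n=n+s\tau_n,\qquad\xi_{n,k}=\gamma\big(t_n+k(\eta_n+sb)\big).$$
The second coordinate of $\xi_{n,k}-\xi_{n,0}$ is $k(\eta_n+sb)$. The first is
$$f\big(t_n+k(\eta_n+sb)\big)-f(t_n)\overset{(a)}=k\eta_nf'(t_n)+o(1)\overset{(b)}=k\eta_nf'(n)+ks+o(1).$$
Here (a) follows from Taylor's theorem, since $\eta_n^2n^{\lambda-2}=n^{-\lambda/2}\to0$ and $f'(t_n)\to0$. Step (b) follows from the mean value theorem, since $\tau_n=o(n)$ and $\eta_n\tau_nf''(n)=1$.

Fix $\mathbb P\in\mathcal P_1^p(K)$. For every $s$, Lemma B.4 now applies with $\alpha_n=\eta_n\gamma'(n)+s(1,b)$. This verifies the assumption of Lemma B.2 with
$$\varphi=1,\qquad u_n(x)=\eta_n\langle\gamma'(n),x\rangle,\qquad y(x)=x_1+bx_2.$$
Hence $\psi(x_1+bx_2)\in\mathcal Q_p(K,\mathbb P)$ for all $\psi\in\mathcal C_b^+$ and $b\in\mathbb R$. Lemma B.3 with $\theta(b)=(1,b)$ and Theorem 5 give (i). ∎

## B AUXILIARY RESULTS

Lemma B.1 is the planar Kakeya construction, and Lemma B.2 transfers it to an arbitrary probability measure. Lemma B.3 iterates the transfer, gaining one dimension at each step. Lemma B.4 produces ridge functions from the spectrum. Throughout, $q\in(0,1)$.

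**Lemma B.1** (Prescribed profiles). *Let $\nu$ be a probability measure on $\mathbb R$, $\psi\in\mathcal C_b^+$ and $\epsilon>0$. There is a finite sum $W(\omega,y)=\sum_jg_j(\omega+s_jy)$, with $g_j\in\mathcal C_{\rm per}^+$ and $s_j\in\mathbb R$, such that*
$$\frac1{2\pi}\int_{\mathbb R}\int_0^{2\pi}|W(\omega,y)-\psi(y)|^q\,d\omega\,d\nu(y)<\epsilon.$$

*Proof.* After rescaling $\omega$ and the $s_j$, we may work with period $1$. The admissible sums form a cone. Approximating $\psi$ by step functions, it therefore suffices to treat $\psi=1_{(a,b)}$, where $a<b$ and $\nu(\{a,b\})=0$.

Fix $\eta>0$ and a continuous function $\beta:\mathbb R\to[0,2]$ with support in $[0,1]$ and integral $1$. For $\varepsilon\in\{0,1\}^n$, define
$$\ell(\tau,y)=(1-\tau)(y-a)+\tau\eta(b-y),\qquad z_\varepsilon(y)=\sum_{j=1}^n\varepsilon_j2^{-j}\ell(j/n,y),$$
$$V_n(\omega,y)=\sum_{\varepsilon\in\{0,1\}^n}\sum_{l\in\mathbb Z}\beta\big(2^n(\omega+l-z_\varepsilon(y))\big).$$
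Each $z_\varepsilon$ is affine in $y$, so $V_n$ is admissible. Moreover, $\int_0^1V_n(\omega,y)\,d\omega=1$ for every $y$.

*Step 1: concentration for $y\notin[a,b]$.* The numbers $\ell(0,y)$ and $\ell(1,y)$ have opposite signs. Hence $|\ell(\tau,y)|=B|\tau-\tau_0|$ for some $B>0$ and $\tau_0\in(0,1)$, both independent of $n$. With $k=\lfloor n\tau_0\rfloor$,
$$\sum_{j=k+1}^n2^{-j}|\ell(j/n,y)|\le\frac Bn\sum_{j>k}(j-k)2^{-j}=\frac{2B}n2^{-k}.$$
Group the $\varepsilon$ by their first $k$ digits. Modulo $1$, the support of $V_n(\cdot,y)$ is then covered by $2^k$ intervals of length $4B2^{-k}/n+2^{-n}$. By Hölder's inequality,
$$\int_0^1V_n(\omega,y)^q\,d\omega\le(4B/n+2^{k-n})^{1-q}\longrightarrow0.\tag{B.1}$$

*Step 2: boundedness for $y\in J_\eta=\{y\in(a,b):y-a\ge\eta(b-y)\}$.* Here $\ell(\cdot,y)$ is positive and non-increasing on $[0,1]$. If $\varepsilon$ and $\varepsilon'$ first differ at index $j$, then
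$$|z_\varepsilon(y)-z_{\varepsilon'}(y)|\ge\ell(j/n,y)\Big(2^{-j}-\sum_{i=j+1}^n2^{-i}\Big)\ge2^{-n}\eta(b-y).$$
Also, $z_\varepsilon(y)\in[0,b-a]$. For a fixed $\omega$, at most $b-a+2$ values of $l$ therefore contribute to $V_n$, each with at most $1+1/(\eta(b-y))$ values of $\varepsilon$. Thus $V_n(\cdot,y)\le A(y)$, with $A(y)<\infty$ independent of $n$.

*Step 3: averaging.* Let $\omega_1,\dots,\omega_m$ be independent and uniform on $[0,1]$. Put
$$W(\omega,y)=\frac1m\sum_{i=1}^mV_n(\omega+\omega_i,y),\qquad\Delta(y)=\mathbb E\int_0^1|W(\omega,y)-1_{(a,b)}(y)|^q\,d\omega.$$
Jensen's inequality gives $\Delta\le2$ everywhere. For $y\notin[a,b]$ and fixed $m$, (B.1) gives $\Delta(y)\to0$ as $n\to\infty$. For $y\in J_\eta$, the variable $W(\omega,y)$ has mean $1$ and variance at most $A(y)/m$. By Fatou's lemma,
$$\limsup_{n\to\infty}\int\Delta\,d\nu\le2\nu\big((a,b)\setminus J_\eta\big)+\int_{J_\eta}\min\big\{2,(A(y)/m)^{q/2}\big\}\,d\nu(y).$$
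The sets $J_\eta$ increase to $(a,b)$ as $\eta\downarrow0$. Choosing first $\eta$, then $m$, and then $n$ gives $\int\Delta\,d\nu<\epsilon$. Some realization of $W$ therefore has the required property. ∎

**Lemma B.2** (Transfer). *Let $\mathbb P$ be a probability measure and $\mathcal Q\subseteq L_q(\mathbb P)$ a closed cone. Let $\varphi,y,u_1,u_2,\dots$ be measurable real functions, with $\varphi$ bounded. Suppose that*
$$\operatorname{dist}_q\big(\varphi\,g(u_n+sy),\mathcal Q\big)\to0\qquad\text{for all }s\in\mathbb R,\ g\in\mathcal C_{\rm per}^+.$$
*Then $\varphi\,\psi(y)\in\mathcal Q$ for every $\psi\in\mathcal C_b^+$.*

*Proof.* Take $W$ from Lemma B.1, with $\nu$ the law of $y$. For all $\omega$ and $n$,
$$\operatorname{dist}_q(\varphi\psi(y),\mathcal Q)\le\|\varphi\|_\infty^q\int|\psi(y)-W(\omega+u_n,y)|^q\,d\mathbb P+\operatorname{dist}_q\big(\varphi W(\omega+u_n,y),\mathcal Q\big).$$
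Average over $\omega\in[0,2\pi]$. By Tonelli's theorem and periodicity, the shift $u_n$ drops out of the first term, whose average is at most $\|\varphi\|_\infty^q\epsilon$.

The second term is continuous in $\omega$ and uniformly bounded. For each $\omega$ it tends to $0$, by the assumption applied to the functions $g_j(\omega+\cdot)$ and because $\mathcal Q$ is closed under addition. Let $n\to\infty$ and then $\epsilon\to0$. ∎

**Lemma B.3** (Non-negative ridge functions along a curve). *Let $\mathbb P$ be a probability measure on $\mathbb R^d$, and let $\theta:I\to\mathbb R^d$ be non-degenerate. If a closed cone $\mathcal Q\subseteq L_q(\mathbb P)$ contains $g(\langle\theta(t),\cdot\rangle)$ for all $t\in I$ and $g\in\mathcal C_b^+$, then it contains $L_q^+(\mathbb P)$.*

*Proof.* Write $y_{j,t}(x)=\langle\theta^{(j)}(t),x\rangle$. We show by induction on $m$ that
$$\prod_{j=0}^mg_j(y_{j,t})\in\mathcal Q\qquad\text{for all }t\in I\text{ and }g_0,\dots,g_m\in\mathcal C_b^+.\tag{B.2}$$
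The case $m=0$ is the assumption.

Suppose that (B.2) holds for $m$, and let $\varphi$ be one such product. For $s\in\mathbb R$ and $g\in\mathcal C_{\rm per}^+$, put $t_n=t+s/n$ and
$$f_n=g(ny_{m,t_n})\prod_{j=0}^mg_j(y_{j,t_n}).$$
For large $n$ we have $f_n\in\mathcal Q$, by (B.2) at $t_n$ with $g_m$ replaced by $g(n\,\cdot)g_m$. Pointwise in $x$,
$$ny_{m,t_n}=ny_{m,t}+sy_{m+1,t}+o(1).$$
Since $g$ is uniformly continuous, $f_n-\varphi\,g(ny_{m,t}+sy_{m+1,t})\to0$ pointwise and boundedly. Lemma B.2, with $u_n=ny_{m,t}$ and $y=y_{m+1,t}$, gives (B.2) for $m+1$.

Finally, choose $t$ such that $y_{0,t},\dots,y_{d-1,t}$ are linear coordinates on $\mathbb R^d$. Bounded pointwise limits in (B.2) show that $\mathcal Q$ contains the indicators of all bounded half-open boxes in these coordinates. Their non-negative combinations are dense in $L_q^+(\mathbb P)$. ∎

**Lemma B.4** (Approximate progressions in the spectrum). *Let $K$ be a spectral kernel with spectrum $\Sigma$, or a Langevin Stein kernel whose base kernel has spectrum $\Sigma$. Let $0<p<1$, $\mathbb P\in\mathcal P_1^p(K)$ and $\alpha_n\in\mathbb R^d$. Suppose that for each integer $k\ge0$ there are points $\xi_{n,k}\in\Sigma$, defined for large $n$, with*
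$$\|\xi_{n,k}\|\to\infty,\qquad\xi_{n,k}-\xi_{n,0}-k\alpha_n\to0\qquad(n\to\infty).$$
*Then $\operatorname{dist}_{p/2}\big(g(\langle\alpha_n,\cdot\rangle),\mathcal Q_p(K,\mathbb P)\big)\to0$ for every $g\in\mathcal C_{\rm per}^+$.*

*Proof.* Let $\mathcal H=\mathcal H_K+i\mathcal H_K$. We first show that
$$\operatorname{dist}_p(e_\xi,\mathcal H)\to0\qquad(\xi\in\Sigma,\ \|\xi\|\to\infty).\tag{B.3}$$
For $\xi\in\Sigma\setminus\{0\}$ and $0<r<\|\xi\|/2$, let $h_r$ be the $\Lambda$-average of $e_\zeta$ over $\{\|\zeta-\xi\|<r\}$. Then $|h_r|\le1$, and $h_r\to e_\xi$ pointwise as $r\to0$.

For a spectral kernel, pair the real and imaginary parts of the feature map in (1) or (2) with the indicator of this ball in $L_2(\Lambda)$. This shows that $h_r\in\mathcal H$; for (2) we also use that $1\in\mathcal H_K$. The distance in (B.3) is therefore $0$.

For a Langevin Stein kernel, $K(x,x)=\Lambda(\mathbb R^d)\|\mathbf s_0(x)\|^2+\int\|\zeta\|^2d\Lambda$, so $\|\mathbf s_0\|\in L_p(\mathbb P)$. With $f_r=-i\|\xi\|^{-2}h_r\,\xi$,
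$$\mathcal H\ni\operatorname{div}f_r+\langle\mathbf s_0,f_r\rangle\longrightarrow e_\xi\big(1-i\|\xi\|^{-2}\langle\mathbf s_0,\xi\rangle\big)\qquad(r\to0).$$
The convergence is pointwise and dominated by $2+\|\mathbf s_0\|/\|\xi\|$. The distance is thus at most $\|\xi\|^{-p}\int\|\mathbf s_0\|^pd\mathbb P$, which proves (B.3).

By approximating $\sqrt g$ uniformly with trigonometric polynomials, we may assume that $g(t)=|\sum_{k=0}^mc_ke^{ikt}|^2$. Let $F_n=\sum_{k=0}^mc_ke_{\xi_{n,k}}$. Factoring out $e_{\xi_{n,0}}$ shows that $|F_n|^2-g(\langle\alpha_n,\cdot\rangle)\to0$ pointwise and boundedly.

By (B.3), there are $H_n\in\mathcal H$ with $\int|H_n-F_n|^pd\mathbb P\to0$. By (A.2), $|H_n|^2-|F_n|^2\to0$ in $L_{p/2}(\mathbb P)$. Since $|H_n|^2=(\operatorname{Re}H_n)^2+(\operatorname{Im}H_n)^2\in\mathcal Q_p(K,\mathbb P)$, the claim follows. ∎

## C EXTERNAL RESULTS

**Theorem C.1** (Cribeiro-Ramallo et al., 2026, Theorems 7 and 8). *Let $p\in[1,\infty)$, and let $K$ be a measurable kernel with separable RKHS. Then $K$ is $L_p$-universal iff $\mathcal N(K)=\{0\}$.*

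**Theorem C.2** (Semialgebraic sets; Bochnak et al., 1998, Chapters 2 and 8; van den Dries, 1998, Chapters 3 and 6).

*(i) Every semialgebraic subset of $\mathbb R^d$ is a finite union of images of real-analytic maps $\mathbb R^k\to\mathbb R^d$, with $0\le k\le d$.*

*(ii) If $E\subseteq(0,\infty)\times\mathbb R^d$ is semialgebraic and all its fibers $E_T$ are non-empty, then there is a map $T\mapsto\xi(T)\in E_T$ with semialgebraic graph.*

*(iii) A real function on a half-line $(u_0,\infty)$ with semialgebraic graph is, for large $u$, given by a convergent Puiseux series in descending powers of $u$. The series may be differentiated term by term. In particular, the function is eventually continuous, and either constant or strictly monotone.*
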